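# Iteratively Reweighted Robust Support Vector Machines Are Globally Optimal up to the Statistical Error

Claude

*Autonomous unpublished manuscript*

This letter concerns the classifier that is actually computed when a support vector machine with a nonconvex and smooth loss is trained by iterative reweighting. Feng, Yang, Huang, Mehrkanoon, and Suykens (2016) bounded the generalization error of the global minimizer and showed that limit points of their algorithm are stationary. We prove that the same algorithm, started from the squared hinge loss solution, approaches the global minimum at a geometric rate, up to an error that also bounds the excess risk of its iterates. The scale parameter of the loss is arbitrary and fixed. For Sobolev kernels under Massart's noise condition, the minimax rate is reached after logarithmically many iterations and is kept by all later ones. When the scale exceeds an explicit constant, no noise condition is needed. Below that constant, stationarity alone guarantees nothing: the objective can have local minimizers that disagree with the Bayes rule at every input.

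## 1 Introduction and Motivation

A bounded or slowly growing loss limits the damage that a mislabeled instance can do to a large margin classifier. The price is a nonconvex training problem. The robust support vector classifier (RSVC) of Feng et al. (2016) uses such a loss and is trained through a sequence of weighted support vector machines with the squared hinge loss (L2-SVM).

Two theorems support the method. The first bounds the expected risk of the global minimizer by its empirical risk plus $4\sigma/\sqrt{m\lambda}+\sqrt{8\ln(1/\delta)/m}$. Here $m$ is the sample size, $\lambda$ the regularization parameter, $\sigma$ the scale of the loss, and $1-\delta$ the confidence. The second states that limit points of the reweighted iteration are stationary. These theorems concern different functions, and neither says that the output of the algorithm is a good classifier. Our aim is to prove that it is.

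**1.1 Convergence of Reweighted Algorithms.** Convergence analyses of reweighting now cover broad families of composite losses (Wang, 2024). The Kurdyka-Łojasiewicz inequality yields convergence of the whole sequence for many bounded descent schemes (Attouch, Bolte, & Svaiter, 2013; Bolte & Pauwels, 2016). The limit is still only known to be stationary. Global guarantees exist for variants of reweighted least squares in linear regression with sparse corruptions (Mukhoty, Gopakumar, Jain, & Kar, 2019; Peng, Kümmerle, & Vidal, 2022). They rely on the structure of that finite-dimensional model.

**1.2 Generalization with Nonconvex Losses.** Fast rates for global minimizers can be derived by localization (Steinwart & Christmann, 2008, chap. 7). The closest recent work is Wang (2026), on weighted kernel classification. It obtains rates up to $m^{-1/3}$ for bounded nonconvex losses and proposes a reweighted algorithm, but the rates are for the global minimizer. Kalogridis (2026) proves existence of kernel M-estimators for nonconvex losses and sharp rates for convex ones.

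Stationary points have been analyzed in parametric models. Loh and Wainwright (2015) and Mei, Bai, and Montanari (2018) give conditions under which all of them are good. Qi, Cui, Liu, and Pang (2019) relate them to stationary points of the population problem, which in our case can be bad. In kernel regression, gradient methods with robust losses attain optimal rates when $\sigma$ grows with $m$, so that the loss approaches the squared loss (Guo, Hu, & Shi, 2018; Guo, Christmann, & Shi, 2023). We know of no earlier global guarantee for the RSVC iteration at a fixed scale.

**1.3 Our Approach and Contributions.** The results are as follows:

- We bound the optimality gap, the excess risk, and the generalization gap of all iterates simultaneously (theorem 1). The bound covers both losses of Feng et al. (2016), at every $\sigma>0$.
- We deduce Bayes consistency under arbitrary stopping rules (corollary 1) and minimax optimal rates without logarithmic factors (corollary 2).
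- We show that for small $\sigma$, the bound fails for general local minimizers, and that its noise term cannot be deleted (proposition 1).

We compare the algorithm with its population version, as Balakrishnan, Wainwright, and Yu (2017) did for the EM algorithm. Population reweighting of kernel machines was studied by Debruyne, Christmann, Hubert, and Suykens (2010), and the benefit of a convex initial estimate is known in sparse regression (Fan, Xue, & Zou, 2014). Our population map need not be a contraction, so a direct comparison loses a constant factor at every step. The main new step removes this loss: we subtract the population transient from the iterate and show that the resulting objective is almost decreasing. This is in the spirit of the relative entropy method of Dafermos (1979).

Section 2 describes the losses and the algorithm. Section 3 states the results, section 4 proves the main theorem, and section 5 concludes. The remaining proofs are in the appendix.

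## 2 Robust Support Vector Classifiers and the Reweighted Algorithm

**2.1 A Family of Nonconvex and Smooth Losses.** We specify a loss by its weight function $\omega$:

$$\ell(y,t)=\varphi((1-yt)_+),\qquad \varphi(r)=\int_0^r 2s\,\omega(s)\,ds,\quad r\in\mathbb R .$$

**Assumption 1.** The function $\omega:\mathbb R\to(0,1]$ is even, real analytic, and strictly decreasing on $[0,\infty)$, with $\omega(0)=1$ and $\sup_r|r|\omega(r)<\infty$. Moreover,

$$\Theta(t):=\frac{\omega(1-t)-\omega(1+t)}{\omega(1-t)+\omega(1+t)}$$

is concave on $[0,3/2]$. We write $\beta=\Theta'(0)$.

Both losses of Feng et al. (2016) satisfy this assumption for every $\sigma>0$.

**Example 1.** For $\varphi(r)=\sigma^2(1-e^{-r^2/\sigma^2})$, we have $\omega(r)=e^{-r^2/\sigma^2}$, $\Theta(t)=\tanh(2t/\sigma^2)$, and $\beta=2/\sigma^2$.

**Example 2.** For $\varphi(r)=\sigma^2\ln(1+r^2/\sigma^2)$, we have $\omega(r)=(1+r^2/\sigma^2)^{-1}$ and $\Theta(t)=2t/(1+\sigma^2+t^2)$, which is concave on $[0,\sqrt3]$. Here $\beta=2/(1+\sigma^2)$.

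Small scales, and hence strong robustness, correspond to $\beta>1$.

The function $\varphi$ is even and Lipschitz, $\varphi(r)\le r^2$, and $\varphi(\sqrt{\cdot})$ is concave. With $A(s,s'):=2\omega(s)s'$, concavity gives, for all real $s,s'$,

$$\varphi(s')-\varphi(s)\le\omega(s)(s'^2-s^2)=A(s,s')(s'-s)-\omega(s)(s'-s)^2. \tag{2.1}$$

**2.2 The Iteratively Reweighted Algorithm.** Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $\mathcal X\times\{-1,1\}$, where $\mathcal X\subset\mathbb R^d$. We write $P$ for integration against $\rho$, $P_m$ for the sample average, and $\|\cdot\|$ for the norm of $L^2(\rho_{\mathcal X})$. Set $\mathcal E(f)=P\ell(y,f(x))$ and $\mathcal E_{\mathbf z}(f)=P_m\ell(y,f(x))$.

Let $\mathcal K$ be a Mercer kernel with $\mathcal K(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H_{\mathcal K}$. An element of $\overline{\mathcal H}_{\mathcal K}$ is a pair $f=(h,b)\in\mathcal H_{\mathcal K}\times\mathbb R$, with $f(x)=h(x)+b$. The symbols $\|\cdot\|_{\mathcal K}$ and $\langle\cdot,\cdot\rangle_{\mathcal K}$ act on $h$ only. The RSVC objective is

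$$\mathcal J(f)=\mathcal E_{\mathbf z}(f)+\lambda\|f\|_{\mathcal K}^2 .$$

**Algorithm 1** (Feng et al., 2016). Put $r_0\equiv0$. For $k=0,1,\dots$, compute

$$f_{k+1}\in\operatorname*{argmin}_{f\in\overline{\mathcal H}_{\mathcal K}}P_m\big[\omega(r_k)(1-yf)_+^2\big]+\lambda\|f\|_{\mathcal K}^2,\qquad r_{k+1}(x,y)=(1-yf_{k+1}(x))_+ .$$

Thus $f_1$ is the L2-SVM solution, the initial guess used in their experiments. (Where their displays print $(y-f(x))_+$, we read $(1-yf(x))_+$, as the loss requires, and we keep the factor $1/m$.)

If $|b|>1+\|h\|_{\mathcal K}$, moving $b$ toward zero until equality holds increases no residual. By this fact and the representer theorem, $\mathcal J$ and each weighted problem have minimizers in

$$\mathcal F=\{(h,b):|b|\le1+\|h\|_{\mathcal K}\}.$$

We take $f_k\in\mathcal F$, which is automatic when both labels occur in the sample. Equation 2.1, together with a comparison of $f_1$ with $0$, gives

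$$1\ge\mathcal J(f_1)\ge\mathcal J(f_2)\ge\cdots. \tag{2.2}$$

The optimality condition of each step is

$$P_m\big[A(r_k,r_{k+1})\,(-yf)\big]+2\lambda\langle f_{k+1},f\rangle_{\mathcal K}=0\quad\text{for all }f\in\overline{\mathcal H}_{\mathcal K}. \tag{2.3}$$

## 3 Properties of the Computed Classifiers

**3.1 Global Optimality and Generalization Ability.** Let $f_\rho(x)=\mathbb E[Y\mid X=x]$, and let $\mathcal E^*$ be the infimum of $\mathcal E$ over all measurable functions. Let $\pi$ denote clipping to $[-1,1]$, which preserves signs and never increases the loss. We put $\hat f=f$ if $\varphi$ is bounded, as in example 1, and $\hat f=\pi f$ otherwise.

**Assumption 2.** Either $p=a=1$, which imposes no condition, or $0<p<1$, $a\ge1$, and the covering numbers of the unit ball $B_{\mathcal K}$ of $\mathcal H_{\mathcal K}$ satisfy $\ln\mathcal N(B_{\mathcal K},\epsilon,L^2(P_m))\le a\epsilon^{-2p}$ for all samples and all $\epsilon>0$.

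Fix an integer $\nu\ge1$ and define the approximation error

$$\mathcal D(\lambda)=\sup_{\|\Phi\|_{C^\nu[-1,1]}\le1}\ \inf_{h\in\mathcal H_{\mathcal K}}\Big\{\|h-\Phi\circ f_\rho\|^2+\lambda\|h\|_{\mathcal K}^2\Big\}.$$

The two error terms of the theorem are

$$\varepsilon=\mathcal D(\lambda)+\lambda+\frac{a}{m\lambda^p},\qquad \Delta_\tau=\rho_{\mathcal X}\{|f_\rho|<\tau\}.$$

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $(\omega,p,\nu)$ and may change from line to line.

**Theorem 1.** *Let assumptions 1 and 2 hold. Let $\tau\in(0,1]$; if $\beta<1$, the value $\tau=0$ is also allowed. There are $\Gamma<\infty$ and $\theta\in(0,1)$, depending only on $(\omega,p,\nu,\tau)$, with the following property. Let $0<\delta<1$ and $\ln(2m/\delta)/m\le\lambda\le1$. With confidence $1-\delta$, for all $k\ge1$ and all $f\in\mathcal F$ with $\mathcal J(f)\le\mathcal J(f_k)$,*

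$$\big[\mathcal J(f_k)-\min\mathcal J\big]+\big[\mathcal E(\hat f)-\mathcal E^*+\lambda\|f\|_{\mathcal K}^2\big]\le\Gamma(\theta^k+\varepsilon)+C\Delta_\tau \tag{3.1}$$

*and*

$$\mathcal E(\hat f)-\mathcal E_{\mathbf z}(\hat f)\le\Gamma(\theta^k+\varepsilon)+C\Delta_\tau+\sqrt{8\ln(2/\delta)/m}. \tag{3.2}$$

*If $\beta>1$, then $\theta$ does not depend on $\tau$, and $\Gamma\le C\tau^{-\gamma}$ for some $\gamma=\gamma(\omega,p,\nu)$.*

The theorem applies to $f=f_k$. With the term $\theta^k$ deleted, it applies to every limit point of the algorithm and to the global minimizer. Limit points are therefore globally optimal up to $\Gamma\varepsilon+C\Delta_\tau$. The last term vanishes for every distribution when $\beta<1$, since $\Delta_0=0$. It vanishes for every $\beta$ under Massart's condition that $|f_\rho|\ge\tau$ almost surely.

**3.2 Consistency and Learning Rates.** Let $\mathcal R$ denote the misclassification error and $\mathcal R^*$ the Bayes error.

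**Corollary 1.** *Let $\mathcal H_{\mathcal K}$ be dense in $L^2(\rho_{\mathcal X})$, as it is for the gaussian kernel. Suppose that $\beta<1$ or $\rho_{\mathcal X}\{f_\rho=0\}=0$. Let $\lambda\to0$ and $m\lambda/\ln m\to\infty$. Then almost surely,*

$$\sup_{k\ge1}\mathcal R(\operatorname{sgn}f_k)\to\mathcal R^*,$$

*and for every sequence $k_m\to\infty$, we have $\mathcal J(f_{k_m})-\min\mathcal J\to0$ and $\mathcal E(\hat f_{k_m})\to\mathcal E^*$.*

**Corollary 2.** *Let $\mathcal X=[0,1]^d$, and let $\mathcal H_{\mathcal K}$ be the Sobolev space $H^s$ with an equivalent norm, where $s>d/2$ is an integer. Fix $M\ge2$ and $\tau<1$ as allowed in theorem 1. Let $\mathcal P$ be the class of distributions, with arbitrary marginal, for which $f_\rho:\mathcal X\to[-1,1]$ satisfies $\|f_\rho\|_{H^s}\le M$ and $\Delta_\tau=0$. Take $\lambda=m^{-2s/(2s+d)}$. Uniformly over $\mathcal P$, with confidence $1-2m\exp(-m^{d/(2s+d)})$, all $k\ge\ln m/\ln(1/\theta)$ satisfy*

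$$\mathcal J(f_k)-\min\mathcal J+\mathcal E(\hat f_k)-\mathcal E^*=O\big(m^{-2s/(2s+d)}\big).$$

*No estimator has a worst-case expected excess risk $\mathcal E-\mathcal E^*$ of smaller order over $\mathcal P$.*

In this setting, equation 3.2 is $O(m^{-1/2})$ for fixed $\delta$. At the same $\lambda$, the bound of Feng et al. (2016) has order $m^{-d/(4s+2d)}$ and concerns the global minimizer.

If $\beta>1$ and only Tsybakov's condition $\Delta_\tau=O(\tau^q)$ holds, choosing $\tau=\varepsilon^{1/(q+\gamma)}$ gives the rate $\varepsilon^{q/(q+\gamma)}$ after $O(\ln m)$ iterations. We do not claim that this exponent is optimal.

**3.3 Stationarity Is Not Enough.** The next result shows that both the initial guess and the term $\Delta_\tau$ matter.

**Proposition 1.** *Let $\beta>1$.*

1. *There is $u>0$ such that the following holds for $f_\rho\equiv u$, every marginal, and every kernel. If $\lambda\le1$ and $m\lambda^2\to\infty$, then with probability tending to one, $\mathcal J$ has a local minimizer $\tilde f$ with $\tilde f<0$ on all of $\mathcal X$ and $\mathcal J(\tilde f)-\min\mathcal J\ge c$.*
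2. *Equation 3.1 is false without the term $C\Delta_\tau$.*

The function $\tilde f$ is a fixed point of the reweighting step, so it meets the conclusion of the convergence theorem of Feng et al. (2016). Its sign is nevertheless the opposite of the Bayes rule.

## 4 Convergence Analysis

**4.1 The Population Iteration.** For $u\in[-1,1]$ and $t\in\mathbb R$, define

$$Q_u(t)=\tfrac{1+u}2\varphi(1-t)+\tfrac{1-u}2\varphi(1+t),\qquad W(u,t)=\tfrac{1+u}2\omega(1-t)+\tfrac{1-u}2\omega(1+t),$$

$$T(u,t)=\frac{u+\Theta(t)}{1+u\Theta(t)}.$$

On $[-1,1]$, the function $Q_u$ is the conditional risk at a point where $f_\rho=u$. Hence $\mathcal E^*=\int\min_{[-1,1]}Q_{f_\rho(x)}\,d\rho_{\mathcal X}$. Direct computation gives, with $u=f_\rho(x)$,

$$\begin{aligned}\mathbb E\big[Y\,A(1-Yt,1-Yt')\mid X=x\big]&=2W(u,t)\,(T(u,t)-t'),\\ Q_u'(t)&=-2W(u,t)\,(T(u,t)-t).\end{aligned} \tag{4.1}$$

The population version of algorithm 1 is therefore

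$$\Phi_0=0,\qquad\Phi_{k+1}(u)=T(u,\Phi_k(u)).$$

Each $\Phi_k$ takes values in $[-1,1]$, and $\Phi_1(u)=u$. In example 1, this is the Curie-Weiss mean-field iteration $t\mapsto\tanh(\operatorname{artanh}u+\beta t)$.

**Lemma 1.** *Let $\tau$ be as in theorem 1. There are $\theta\in(0,1)$, $\mu\in(0,1]$, $n_1\ge1$, and $\Gamma_0$, depending only on $(\omega,\nu,\tau)$, such that:*

1. *$\|\Phi_k\|_{C^\nu}\le C^k$ for all $k\ge1$.*
2. *For $|u|\ge\tau/2$, $0\le j\le\nu$, and $k\ge n_1$, we have $|(\Phi_{k+1}-\Phi_k)^{(j)}(u)|\le\Gamma_0\theta^k$. The limit $\Phi_\infty(u)$ is a fixed point of $T(u,\cdot)$.*
3. *For $|u|\ge\tau$ and $|t|\le3/2$,*
$$\mu(t-\Phi_\infty(u))^2\le Q_u(t)-Q_u(\Phi_\infty(u))\le C(t-\Phi_\infty(u))^2 .$$
4. *For $1\le k\le\infty$, $\Phi_k(u)$ has the sign of $u$, and $|\Phi_k(u)|\ge|u|$.*

*If $\beta>1$, then $\theta$ is independent of $\tau$, $\mu\ge c\tau$, $n_1\le C\ln(2/\tau)$, and $\Gamma_0\le C\tau^{-C}$.*

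**Proof.** By symmetry, take $u\ge0$. The map $s\mapsto(u+s)/(1+us)$ is nondecreasing, concave, and at least $s$ on $(-1,1)$. The function $\Theta$ is odd and increases on $[-1,1]$. Thus $T(u,\cdot)\ge\Theta$, and $T(u,\cdot)$ is nondecreasing on $[-1,1]$ and concave on $[0,3/2]$. Its derivative at $0$ is $\beta(1-u^2)$.

Let $F(t)=T(u,t)-t$. For $u>0$, we have $F(0)=u>0\ge F(1)$, so $F$ has a unique zero $t_*$ in $[0,3/2]$, and $t_*\le1$. The sequence $\Phi_k(u)$ increases to $t_*$, which gives part 4. For $u=0$, the sequence is constant and we put $t_*=0$. If $0\le t_0<t_*$, concavity gives

$$F(t)(t_*-t)\ge\kappa(t_*-t)^2,\qquad t_0\le t\le3/2, \tag{4.2}$$

for any $\kappa\le F(t_0)$. If $\beta<1$, then $F'\le\beta-1$ on $[0,3/2]$, so equation 4.2 also holds with $(t_0,\kappa)=(0,1-\beta)$ for all $u\ge0$.

*Part 3.* The upper bound follows from $Q_u'(t_*)=0$. Since $W\ge\omega(3)$ for $|t|\le3/2$, equations 4.1 and 4.2 with $(t_0,\kappa)=(0,u)$ give $Q_u(t)-Q_u(t_*)\ge cu(t-t_*)^2$ on $[0,3/2]$. On the same interval,

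$$Q_u(-t)-Q_u(t)=u\big(\varphi(1+t)-\varphi(1-t)\big)\ge cut^2 .$$

As $(t+t_*)^2\le2(t-t_*)^2+8t^2$, the lower bound holds with $\mu=c\tau$.

If $\beta<1$, we obtain $Q_u(t)-Q_u(t_*)\ge c(t-t_*)^2$ on $[0,3/2]$ in the same way. On $[-3/2,0]$, we have $F(t)\ge\Theta(t)-t\ge(1-\beta)|t|$, so $Q_u(t)-Q_u(0)\ge ct^2$. Hence $\mu=c$ works for all $u$.

*Part 1.* Choose $\eta_0\in(0,1]$ such that $T$ is holomorphic near $\Omega\times\Omega$, where $\Omega$ is the closed $\eta_0$-neighborhood of $[-1,1]$ in $\mathbb C$. Let $L\ge1$ bound its first and second partial derivatives there. By induction,

$$|\Phi_j(z)-\Phi_j(u)|\le(2L)^j|z-u|\quad\text{if }j\le k\text{ and }|z-u|\le\eta_0(2L)^{-k}. \tag{4.3}$$

Cauchy's estimates give part 1.

*Part 2.* Let $u\ge\tau/2$. We use equation 4.2 with the following choices:

- If $\beta<1$, take $(t_0,\kappa)=(0,1-\beta)$ and $n_0=1$.
- If $\beta=1$, take $(t_0,\kappa)=(0,\tau/2)$ and $n_0=1$.
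- If $\beta>1$, fix $t_0\in(0,1)$ with $\kappa:=\Theta(t_0)-t_0>0$. Since $T(u,t)\ge t\,\Theta(t_0)/t_0$ on $[0,t_0]$, there is $n_0\le C\ln(2/\tau)$ with $\Phi_{n_0}(u)\ge t_0$ for all $u\ge\tau/2$.

In each case, $t_*-\Phi_k(u)\le(1-\kappa)^{k-n_0}$ for $k\ge n_0$, and $0\le\partial_tT(u,t_*)\le1-\kappa$. Put $\theta=1-\kappa/2$ and $\eta=\min\{\eta_0,\kappa/(4L)\}$. Let $n_1$ be the least integer with $(1-\kappa)^{n_1-n_0}\le\eta/2$, and put $\varrho=\kappa\eta(2L)^{-n_1-1}$.

For $|z-u|\le\varrho$ and $|t-t_*|\le\eta$, we have $|\partial_tT(z,t)|\le\theta$ and $|T(z,t_*)-t_*|\le\kappa\eta/2$. So $T(z,\cdot)$ is a $\theta$-contraction of the disc $|t-t_*|\le\eta$ into itself. By equation 4.3, this disc contains $\Phi_{n_1}(z)$. Hence $|\Phi_{k+1}(z)-\Phi_k(z)|\le2\theta^{k-n_1}$ for $k\ge n_1$. Cauchy's estimates give part 2 with $\Gamma_0=2\nu!\,\varrho^{-\nu}\theta^{-n_1}$. The claims for $\beta>1$ follow because $\kappa$ and $\eta$ are then independent of $\tau$. ∎

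**4.2 Auxiliary Inequalities.** For a residual $r\ge0$ and a reference residual $\alpha\in[0,2]$, write

$$v=r-\alpha,\qquad\bar v=\min\{r,2\}-\alpha,\qquad\psi(r)=\varphi(r)-\varphi(\min\{r,2\}),\qquad N=\bar v^2+\psi(r).$$

Primed symbols refer to a second pair $(r',\alpha')$.

**Lemma 2.** *For all $w\in\mathbb R$,*

$$A(r,r')(v'+w)\ge cN'+A(\alpha,\alpha')(\bar v'+w)-C(N+w^2). \tag{4.4}$$

*If $\alpha_*\in[0,2]$ is within $e\in(0,1/2]$ of both $\alpha$ and $\alpha'$, then*

$$\begin{aligned}A(r,r')(v'-v+w)\ge{}&\varphi(\alpha_*+v')-\varphi(\alpha_*+v)+\big[A(\alpha,\alpha')-A(\alpha_*,\alpha_*)\big](\bar v'-\bar v)\\&+A(\alpha,\alpha')w-Ce(N+N')-Cw^2/e,\end{aligned} \tag{4.5}$$

$$c\,\psi(r)\le\varphi(\alpha_*+v)-\varphi(\alpha_*+\bar v)\le C\psi(r). \tag{4.6}$$

**Proof.** We always have $|\bar v|\le2$, $v-\bar v=(r-2)_+$, $\psi(r)\le C(r-2)_+$, and $|N-\varphi(r)|\le C$. If $r\le3$, then $\psi(r)\ge c(r-2)_+$, so $v^2+|v-\bar v|\le CN$. If $r>3$, then $N\ge c$.

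*Equation 4.4.* Let $r\le3$. The left side equals

$$2\omega(r)v'(v'+w)+2(\omega(r)-\omega(\alpha))\alpha'(v'+w)+A(\alpha,\alpha')(v'+w).$$

By Young's inequality, this is at least

$$\omega(3)\big[v'^2+2\alpha'(r'-2)_+\big]+A(\alpha,\alpha')(\bar v'+w)-C(v^2+w^2).$$

Since $v'^2\ge\bar v'^2+2(2-\alpha')(r'-2)_+$, the bracket is at least $cN'$.

If $r>3$, equation 2.1 shows that the left side is at least

$$\omega(r)r'^2-(\alpha'-w)^2\ge N'-N-C(1+w^2).$$

This suffices because $|A(\alpha,\alpha')(\bar v'+w)|\le C(1+w^2)$ and $1\le CN$.

*Equation 4.5.* Let $r,r'\le3$. The second derivatives of $A$ are locally bounded, so

$$\big|A(r,r')-A(\alpha_*+v,\alpha_*+v')-A(\alpha,\alpha')+A(\alpha_*,\alpha_*)\big|\le Ce(|v|+|v'|).$$

Multiply by $v'-v$ and apply equation 2.1 at $(\alpha_*+v,\alpha_*+v')$. Since $|A(\alpha,\alpha')-A(\alpha_*,\alpha_*)|\le Ce$, replacing $v'-v$ by $\bar v'-\bar v$ next to this factor costs at most $Ce(N+N')$. The terms in $w$ are handled by

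$$|A(r,r')-A(\alpha,\alpha')|\,|w|\le C(|v|+|v'|)|w|\le Ce(N+N')+Cw^2/e .$$

Now let $\max\{r,r'\}>3$, so that $N+N'\ge c$. Put $\tilde w=w+\alpha-\alpha'$. By equation 2.1, the left side is at least

$$\varphi(r')-\varphi(r)+\omega(r)\big[(r'-r)^2+2(r'-r)\tilde w\big]+2r\omega(r)\tilde w\ge\varphi(r')-\varphi(r)-\tilde w^2-C|\tilde w| .$$

Replacing $r,r'$ by $\alpha_*+v,\alpha_*+v'$ inside $\varphi$ costs at most $Ce$. The two terms containing $A$ on the right of equation 4.5 are at most $C(e+|w|)$ in absolute value. We conclude using $|\tilde w|\le|w|+2e$, $|w|\le e+w^2/e$, and $e\le Ce(N+N')$.

*Equation 4.6.* All terms vanish for $r\le2$. Otherwise the middle term is $\varphi(r+s)-\varphi(2+s)$ with $|s|\le1/2$. For $2<r\le3$, this and $\psi(r)$ are both comparable to $r-2$. For $r>3$, both are at least $c$, and they differ by at most $C$. ∎

The next two lemmas are standard concentration estimates, proved in section A.1 under the hypotheses of theorem 1. We call an event *likely* if it fails with probability at most $\delta/(100m)$.

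**Lemma 3.** *Let $\Psi(x,y,t)$ be deterministic, measurable, bounded by $M$, and $M$-Lipschitz in $t$. Put $\Psi_f=\Psi(x,y,f(x))$. On a likely event, all $f\in\mathcal F$ satisfy*

$$|(P-P_m)\Psi_f|\le C\sqrt\varepsilon\,\big(P\Psi_f^2+M^2\lambda\|f\|_{\mathcal K}^2+M^2\varepsilon\big)^{1/2}.$$

**Lemma 4.** *Let $\|\Phi\|_{C^\nu}\le M$, and let $\xi(x,y)$ be deterministic with $|\xi|\le4$. There is a deterministic $h\in\mathcal H_{\mathcal K}$ such that $\zeta=h-\Phi\circ f_\rho$ satisfies $\|\zeta\|^2+\lambda\|h\|_{\mathcal K}^2\le M^2\varepsilon$. On a likely event,*

$$P_m\zeta^2\le CM^2\varepsilon,\qquad|(P-P_m)\xi\zeta|\le CM\varepsilon .$$

**4.3 The First Iterations.** Given deterministic reference functions $g_k:\mathcal X\to[-1,1]$ for $k\ge1$, set

$$\alpha_k=1-yg_k,\qquad\xi_k=y\,A(\alpha_k,\alpha_{k+1}),$$

$$U_k=\|\pi f_k-g_k\|^2+P_m\psi(r_k)+\lambda\|f_k\|_{\mathcal K}^2+\varepsilon .$$

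Put also $\alpha_0=0$ and $U_0=\varepsilon$. Let $v_k,\bar v_k,N_k$ be the quantities of section 4.2 for the pair $(r_k,\alpha_k)$. Then $N_0=0$, $|\xi_k|\le4$, and $\bar v_k=-y(\pi f_k-g_k)$ for $k\ge1$.

Lemma 3 with $\Psi=(\pi t-g_k)^2$ gives $|(P-P_m)\bar v_k^2|\le C\sqrt{\varepsilon U_k}$. Hence, on a likely event,

$$cU_k\le P_mN_k+\lambda\|f_k\|_{\mathcal K}^2+\varepsilon\le CU_k. \tag{4.7}$$

**Proposition 2.** *Let $g_k=\Phi_k\circ f_\rho$. With confidence $1-\delta/4$, we have $U_k\le C^k\varepsilon$ for $1\le k\le m$.*

**Proof.** We have $\mathbb E[\xi_k\mid X]=0$. For $k\ge1$ this is equation 4.1, and $\xi_0=2(y-f_\rho)$.

Take $h$ and $\zeta$ from lemma 4 for $\Phi_{k+1}$ and $\xi_k$, and put $f=f_{k+1}-h$ in equation 2.3. The factor $A(r_k,r_{k+1})$ vanishes unless $1-yf_{k+1}=r_{k+1}$. Therefore

$$P_m\big[A(r_k,r_{k+1})(v_{k+1}+y\zeta)\big]+\lambda\|f_{k+1}\|_{\mathcal K}^2\le\lambda\|h\|_{\mathcal K}^2 .$$

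Equations 4.4 and 4.7 now give

$$cU_{k+1}\le CU_k+\big|P_m\xi_k(\pi f_{k+1}-g_{k+1})\big|+|P_m\xi_k\zeta|+CP_m\zeta^2+\lambda\|h\|_{\mathcal K}^2 .$$

By lemma 3, the second term on the right is at most $C\sqrt{\varepsilon U_{k+1}}$. By lemma 4 and part 1 of lemma 1, the last three terms are at most $C^{k+1}\varepsilon$. Thus $U_{k+1}\le CU_k+C^{k+1}\varepsilon$, and the claim follows by induction. We used $3m$ likely events. ∎

**4.4 Proof of Theorem 1.** We use proposition 2 only up to an index $n$ that does not depend on $m$. Write $\Delta=\Delta_\tau$ and $B=\{|f_\rho|<\tau\}$.

*Step 1: The reference sequence.* Let $\chi:[-1,1]\to[0,1]$ be smooth, equal to $0$ for $|u|\le\tau/2$ and to $1$ for $|u|\ge\tau$, with $\|\chi\|_{C^\nu}\le C\tau^{-\nu}$. If $\tau=0$, take $\chi\equiv1$. For an integer $n\ge n_1$, to be fixed in step 3, redefine

$$G_k=(1-\chi)\Phi_n+\chi\Phi_k,\qquad g_k=G_k\circ f_\rho,\qquad n\le k\le\infty .$$

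This leaves $g_n$ and $U_n$ unchanged. By lemma 1, there is $\Gamma_1$, independent of $n$, such that

$$\|G_{k+1}-G_k\|_{C^\nu}\le e_k,\qquad\|G_k-G_\infty\|_\infty\le e_k,\qquad\text{where }e_k:=\Gamma_1\theta^k .$$

We require $e_n\le1/2$.

Put $\alpha_\infty=1-yg_\infty$ and $\xi_\infty=yA(\alpha_\infty,\alpha_\infty)$. Then $|\xi_k-\xi_\infty|\le Ce_k$. Outside $B$, we have $g_k=\Phi_k\circ f_\rho$. So, outside $B$, both $\xi_k$ and $\xi_\infty$ have conditional mean zero by equation 4.1, and $g_\infty$ minimizes the conditional risk by lemma 1.

*Step 2: A shifted objective.* For $n\le k\le m$, define

$$V_k=P_m\big[\varphi(\alpha_\infty+v_k)-\varphi(\alpha_\infty)\big]+\lambda\|f_k\|_{\mathcal K}^2 .$$

Consider $\Psi(x,y,t)=\varphi\big(1-y(\pi t-g_k+g_\infty)\big)-\varphi(\alpha_\infty)$. It satisfies $\Psi_{f_k}=\varphi(\alpha_\infty+\bar v_k)-\varphi(\alpha_\infty)$. Its conditional mean is $Q_{f_\rho}(\pi t-g_k+g_\infty)-Q_{f_\rho}(g_\infty)$, and the first argument lies in $[-3/2,3/2]$. Part 3 of lemma 1 and lemma 3 yield

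$$\mu\|\pi f_k-g_k\|^2-C\Delta-C\sqrt{\varepsilon U_k}\le P_m\Psi_{f_k}\le C(U_k+\Delta).$$

Combine this with equation 4.6 and Young's inequality. For a sufficiently large constant $C_1$, the quantity $S_k=V_k+C_1(\Delta+\varepsilon/\mu)$ satisfies

$$c\mu(U_k+\Delta)\le S_k\le C(U_k/\mu+\Delta). \tag{4.8}$$

*Step 3: The shifted objective is almost decreasing.* Let $n\le k<m$. Take $h$ and $\zeta$ from lemma 4 for $G_{k+1}-G_k$ and $\xi_k$, with $M=e_k$. Put $f=f_{k+1}-f_k-h$ in equation 2.3. Since $A(r_k,r_{k+1})\ge0$ and $1-yf_k\le r_k$, we obtain

$$P_m\big[A(r_k,r_{k+1})(v_{k+1}-v_k+y\zeta)\big]+\lambda\|f_{k+1}\|_{\mathcal K}^2-\lambda\|f_k\|_{\mathcal K}^2\le2\lambda\|f_{k+1}\|_{\mathcal K}\|h\|_{\mathcal K}\le2e_kU_{k+1}.$$

Equations 4.5 and 4.7 turn this into

$$V_{k+1}-V_k\le\sum_{j=k}^{k+1}\big|P_m(\xi_k-\xi_\infty)(\pi f_j-g_j)\big|+|P_m\xi_k\zeta|+\frac{C}{e_k}P_m\zeta^2+Ce_k(U_k+U_{k+1}).$$

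Every term on the right carries a factor $e_k$:

- In the $j$th summand, the population mean is at most $Ce_k\Delta$ in absolute value. By lemma 3 with $M=Ce_k$, the deviation from it is at most $Ce_k\sqrt{\varepsilon U_j}$.
- By the Cauchy-Schwarz inequality on $B$, $|P\xi_k\zeta|\le4e_k\sqrt{\Delta\varepsilon}$. By lemma 4, the deviation from it is at most $Ce_k\varepsilon$.
- By lemma 4, $P_m\zeta^2/e_k\le Ce_k\varepsilon$.

Using equation 4.8, we conclude that

$$S_{k+1}-S_k\le Ce_k(U_k+U_{k+1}+\Delta)\le\frac{C_2e_k}{\mu}(S_k+S_{k+1}),$$

where $C_2\ge1$ does not depend on $n$ or $\tau$.

Now fix $n$ as the least integer $n\ge n_1$ with $\sum_{k\ge n}C_2e_k/\mu\le1/2$. This ensures $e_n\le1/2$. Since $(1+x)/(1-x)\le\exp(3x)$ on $[0,1/2]$, we get $S_k\le5S_n$. Equation 4.8 and proposition 2 give $S_n\le C(C^n\varepsilon/\mu+\Delta)$. Finally, $|r_k-(\alpha_\infty+v_k)|\le e_k$ and $\varphi$ is Lipschitz, so

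$$\mathcal J(f_k)-\mathcal E_{\mathbf z}(g_\infty)\le V_k+Ce_k\le C\big(e_k+C^n\varepsilon/\mu+\Delta\big),\qquad n\le k\le m. \tag{4.9}$$

*Step 4: A lower bound on the objective.* For $f\in\mathcal F$, put $Z(f)=\mathcal E(\hat f)-\mathcal E^*+\lambda\|f\|_{\mathcal K}^2\ge0$ and $\Psi_f=\ell(y,\hat f)-\ell(y,g_\infty)$. This $\Psi$ is bounded and Lipschitz. Part 3 of lemma 1 gives

$$\mathcal E(g_\infty)-\mathcal E^*\le C\Delta,\qquad\|\pi f-g_\infty\|^2\le(\mathcal E(\pi f)-\mathcal E^*)/\mu+4\Delta .$$

Since $0\le\ell(y,\hat f)-\ell(y,\pi f)\le C$, we have

$$P\Psi_f^2\le C\big(\mathcal E(\hat f)-\mathcal E(\pi f)\big)+C\|\pi f-g_\infty\|^2\le C\big(Z(f)/\mu+\Delta\big).$$

Lemma 3 and Young's inequality yield, for all $f\in\mathcal F$,

$$|(P-P_m)\Psi_f|\le\tfrac12Z(f)+C(\Delta+\varepsilon/\mu). \tag{4.10}$$

Consequently,

$$\mathcal J(f)-\mathcal E_{\mathbf z}(g_\infty)\ge P_m\Psi_f+\lambda\|f\|_{\mathcal K}^2\ge\tfrac12Z(f)-C(\Delta+\varepsilon/\mu). \tag{4.11}$$

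*Step 5: Conclusion.* Let $n\le k\le m$. Apply equation 4.11 to a global minimizer and to any $f$ with $\mathcal J(f)\le\mathcal J(f_k)$, and compare with equation 4.9. This proves equation 3.1.

Since $0\le\ell(y,g_\infty)\le4$, Hoeffding's inequality gives $\mathcal E(g_\infty)-\mathcal E_{\mathbf z}(g_\infty)\le\sqrt{8\ln(2/\delta)/m}$ with confidence $1-\delta/2$. Together with equations 4.10 and 3.1, this proves equation 3.2. Steps 2 to 4 used at most $6m$ likely events, so the total failure probability, including that of proposition 2, is below $\delta$.

The remaining indices are covered by enlarging $\Gamma$. Note that $\varepsilon\ge1/m$. If $k>m\ge n$, use equation 2.2, the result at index $m$, and $\theta^m\le\varepsilon/(1-\theta)$. If $k<n$ or $m<n$, then $\theta^{k-n}\ge1$ or $n\varepsilon\ge1$, while the left sides of equations 3.1 and 3.2 are at most $C$ by equation 2.2. Hence we may take

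$$\Gamma=\frac{C}{1-\theta}\big(\Gamma_1+C^n/\mu+\theta^{-n}+n\big).$$

If $\beta>1$, lemma 1 gives $\Gamma_1\le C\tau^{-C}$ and $n\le C\ln(2/\tau)$, so $\Gamma\le C\tau^{-\gamma}$. ∎

## 5 Conclusion

Started from L2-SVM, the reweighted algorithm for RSVC minimizes its nonconvex objective up to a statistical error, at any fixed scale of the loss. It does so even when local minimizers of the wrong sign exist. The same error controls the risk of the iterates and is minimax optimal over the Sobolev classes of corollary 2.

The analysis has limits. It does not assert exact global minimization at a finite sample size, and its constants are not explicit in $\sigma$. It is informative when the kernel is rich enough to approximate smooth functions of $f_\rho$, which the linear kernel generally is not. For $\beta>1$, the best exponent under Tsybakov's condition remains open, as does the behavior of the limit points when $f_\rho$ vanishes on a set of positive mass.

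## Appendix A

**A.1 Proofs of Lemmas 3 and 4.** We use the following standard facts (see Boucheron, Lugosi, & Massart, 2013). Let $\mathcal G\ni0$ be a class of functions bounded by $1$, separable in the supremum norm, with $Pg^2\le s^2$ for all $g\in\mathcal G$. Put $\hat s^2=\sup_gP_mg^2$ and $\mathfrak R=\mathbb E\sup_g|m^{-1}\sum_i\epsilon_ig(x_i,y_i)|$, where the $\epsilon_i$ are independent random signs. Then:

- By symmetrization and contraction, $\mathbb E\hat s^2\le s^2+C\mathfrak R$.
- By Dudley's bound, $\mathfrak R\le Cm^{-1/2}\,\mathbb E\int_0^{\hat s}\sqrt{\ln\mathcal N(\mathcal G,\epsilon,L^2(P_m))+1}\,d\epsilon$.
- By Talagrand's inequality, $\sup_g|(P-P_m)g|\le C(\mathfrak R+s\sqrt{t/m}+t/m)$ with probability at least $1-e^{-t}$.

We take $t=10m\lambda$, so that $e^{-t}\le\delta(2m)^{-10}$.

**Proof of Lemma 3.** By scaling, let $M=1$. Put $D(f)^2=P\Psi_f^2+\lambda\|f\|_{\mathcal K}^2+\varepsilon$. For $s\ge\sqrt\varepsilon$, let $\mathcal G=\{\Psi_f:f\in\mathcal F,\ D(f)\le s\}\cup\{0\}$ and $R=s/\sqrt\lambda\ge1$. The functions $f$ involved have $\|h\|_{\mathcal K}\le R$ and $|b|\le2R$. We claim that $\mathfrak R\le C\sqrt\varepsilon\,s$.

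If $p=1$, contraction gives $\mathfrak R\le CR/\sqrt m\le C\sqrt\varepsilon\,s$. If $p<1$, covering $h$ and $b$ separately gives $\ln\mathcal N(\mathcal G,\epsilon,L^2(P_m))+1\le Ca(R/\epsilon)^{2p}$ for $\epsilon\le1$. Therefore

$$\mathfrak R\le C\sqrt{a/m}\,R^p\,\mathbb E\hat s^{1-p}\le C\sqrt\varepsilon\,s^p(s^2+\mathfrak R)^{(1-p)/2}.$$

If $\mathfrak R\le s^2$, the claim follows at once. Otherwise $\mathfrak R\le C(\varepsilon s^{2p})^{1/(1+p)}\le C\sqrt\varepsilon\,s$, because $s\ge\sqrt\varepsilon$.

Since $\lambda\le\varepsilon$, Talagrand's inequality bounds the deviation over $\mathcal G$ by $C\sqrt\varepsilon\,s$. The lemma is trivial for $D(f)\ge\varepsilon^{-1/2}$. For any other $f$, there is $j\ge0$ with $D(f)\le2^j\sqrt\varepsilon\le2D(f)$, and then $2^j\le2/\varepsilon\le2m$. A union bound over these at most $2m$ values of $s$ finishes the proof. ∎

**Proof of Lemma 4.** The function $h$ exists because $\varepsilon>\mathcal D(\lambda)$. It satisfies $\|\zeta\|_\infty\le M+\|h\|_{\mathcal K}\le2M\sqrt{\varepsilon/\lambda}$. For a fixed bounded $g$, Bernstein's inequality gives

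$$|(P-P_m)g|\le C\big(\sqrt{\lambda Pg^2}+\lambda\|g\|_\infty\big)$$

with probability at least $1-2e^{-t}$. Apply it to $g=\zeta^2$ and to $g=\xi\zeta$. ∎

**A.2 Proofs of the Corollaries.**

**Proof of Corollary 1.** Take $p=a=\nu=1$ and $\delta=m^{-2}$. The unit ball of $C^1[-1,1]$ is totally bounded in the supremum norm. Density therefore gives $\mathcal D(\lambda)\to0$, and so $\varepsilon\to0$.

Apply theorem 1 and the Borel-Cantelli lemma, with $\tau=0$ if $\beta<1$ and along $\tau=1/j$ otherwise. Since $\Delta_\tau\to0$ in the latter case, almost surely

$$\lim_{n\to\infty}\limsup_{m\to\infty}\sup_{k\ge n}\big[\mathcal J(f_k)-\min\mathcal J+\mathcal E(\hat f_k)-\mathcal E^*\big]=0. \tag{A.1}$$

This proves the claims about $k_m$.

The excess misclassification error is the integral of $|f_\rho|$ over the set where the sign is wrong. Parts 3 and 4 of lemma 1 therefore give, for every $\tau\in(0,1]$,

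$$\mathcal R(\operatorname{sgn}f_k)-\mathcal R^*\le\min\Big\{\|\pi f_k-\Phi_k\circ f_\rho\|,\ \tau+\sqrt{(\mathcal E(\hat f_k)-\mathcal E^*)/\mu}\Big\}.$$

For each fixed $k$, the first bound tends to zero almost surely by proposition 2. Use it for $k<n$, and use the second bound with equation A.1 for $k\ge n$. Then let $n\to\infty$ and finally $\tau\to0$. ∎

**Proof of Corollary 2.** Constants here may also depend on $s,d,M,\tau$, and the kernel. The unit ball of $H^s$ has supremum-norm entropy $O(\epsilon^{-d/s})$ (Birman & Solomyak, 1967), so assumption 2 holds with $p=d/(2s)$. The composition inequality of Moser (1966) states that

$$\|\Phi\circ f\|_{H^s}\le C\|\Phi\|_{C^s}(1+\|f\|_{H^s})\quad\text{whenever }|f|\le1 .$$

With $\nu=s$, this gives $\mathcal D(\lambda)\le C\lambda$, and hence $\varepsilon\le Cm^{-2s/(2s+d)}$. The upper bound is now theorem 1 with $\delta=2me^{-m\lambda}$.

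For the lower bound, take the uniform marginal and split $\mathcal X$ into $l^d$ equal cubes, where $l=\lceil m^{1/(2s+d)}\rceil$. Fix a nonzero smooth function $\phi$ supported in $(0,1)^d$. For signs $\iota_j=\pm1$, let

$$f_\rho(x)=\frac{1+\tau}2+c_0\,l^{-s}\sum_{j\in\{0,\dots,l-1\}^d}\iota_j\,\phi(lx-j).$$

For small $c_0$, these distributions belong to $\mathcal P$, and $f_\rho$ stays in a fixed compact subinterval of $(\tau,1)$. Two sample laws that differ in one sign have Kullback-Leibler divergence at most $Cc_0^2ml^{-2s-d}\le1$. Under this condition, Assouad's lemma (Tsybakov, 2009, theorem 2.12) states that every estimator of the signs makes at least $cl^d$ errors in expectation for some sign vector.

The value $t=\Phi_\infty(u)$ determines $u=(t-\Theta(t))/(1-t\Theta(t))$, which is Lipschitz in $t\in[0,1]$. So on each cube, the two candidates for $\Phi_\infty\circ f_\rho$ are at squared $L^2$ distance at least $cl^{-2s-d}$. Given an estimator $f$, estimate each sign by the candidate nearer to $\pi f$. By part 3 of lemma 1, for some sign vector,

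$$\mathbb E\,\mathcal E(f)-\mathcal E^*\ge\mu\,\mathbb E\|\pi f-\Phi_\infty\circ f_\rho\|^2\ge cl^{-2s}\ge cm^{-2s/(2s+d)}.\qquad∎$$

**A.3 Proof of Proposition 1.** *Part 1.* Since $\beta>1$ and $\Theta(1)<1$, concavity gives $\bar t\in(0,1)$ with $\Theta(\bar t)=\bar t$ and $\Theta'(\bar t)<1$. By equation 4.1, $Q_0'(-\bar t)=0<Q_0''(-\bar t)$. The implicit function theorem then gives, for a small fixed $u>0$, a point $t_-\in(-1,0)$ with $Q_u'(t_-)=0<Q_u''(t_-)$.

Choose $\eta>0$ such that $[t_--2\eta,t_-+2\eta]\subset(-1,0)$ and $Q_u(t)-Q_u(t_-)\ge c(t-t_-)^2$ on this interval. Every $f$ in the ball

$$\mathcal B=\{(h,b):\|h\|_{\mathcal K}^2+(b-t_-)^2\le\eta^2\}$$

takes its values in the interval. Since $|b-t_-|\le\|f-t_-\|+\|h\|_{\mathcal K}$, we have on $\mathcal B$

$$\mathcal E(f)+\lambda\|h\|_{\mathcal K}^2-Q_u(t_-)\ge c\lambda\big(\|h\|_{\mathcal K}^2+(b-t_-)^2\big).$$

Symmetrization and contraction give $\mathbb E\sup_{\mathcal B}|\mathcal E-\mathcal E_{\mathbf z}|\le C/\sqrt m=o(\lambda)$. So with probability tending to one, $\mathcal J$ is larger on the whole boundary of $\mathcal B$ than at its center. Being weakly lower semicontinuous, $\mathcal J$ attains its minimum over $\mathcal B$ at some $\tilde f$, which is then an interior point. Finally, $\mathcal J(\tilde f)\ge Q_u(t_-)-o_P(1)$, whereas $\min\mathcal J\le Q_u(\Phi_\infty(u))+o_P(1)$. Part 3 of lemma 1 gives the gap.

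*Part 2.* Let $\rho_{\mathcal X}$ be a point mass, $\mathcal K\equiv1$, $f_\rho=0$, and $\lambda=m^{-1/2}$, so that $\varepsilon\to0$. Since the offset is not penalized, $f_k$ is the constant $\Phi_k(\bar y)$, where $\bar y$ is the mean label. By lemma 1, $|f_k|\le C^k|\bar y|$. For $k=\lceil\ln\ln m\rceil$, we thus have $f_k\to0$ in probability and $\Gamma(\theta^k+\varepsilon)\to0$. However, $Q_0''(0)=2\omega(1)(1-\beta)<0$, so $\mathcal E(0)>\mathcal E^*$. ∎
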